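# How Much of the Task Relation Must Transfer Learning Know? An Exact Tradeoff for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning between two $d$-dimensional linear regression tasks whose parameters are related by a noisy orthonormal transformation $H$. Earlier analyses evaluate linear estimators that either know $H$ or substitute a fixed matrix for it. We allow an arbitrary description of $H$ of length $Rd^2$ nats, followed by an arbitrary estimator, and find the limiting minimax test error for every $R$. With $o(d^2)$ nats nothing beats ridge regression, even if the source task is solved perfectly. For $R>0$ the optimum is approached by a quadratic penalty with at most two weights. For weak sources or noisy targets it has a closed form, with a phase transition at $R=1/8$. For strong sources, leaving part of $H$ undescribed can be better by an unbounded factor. The lower bound rests on a dimension-free comparison between nonlinear and linear estimation in arbitrary mixtures of well-conditioned centered Gaussians.

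## 1. Introduction

A pretrained model is useful to the extent that one knows how its task relates to the task at hand. Dar, LeJeune and Baraniuk [1] made this question concrete for linear regression. In their model, the source parameters are a noisy linear image $H\beta+\eta$ of the target parameters $\beta$, and the learner holds a least squares estimate $\hat\theta$ of them. They analyze the intuitive estimator

$$
\hat\beta_{\rm TL}=\arg\min_t\ \|y-Xt\|^2+n\alpha\|\widetilde Ht-\hat\theta\|^2 \tag{1.1}
$$

and determine when it beats ridge regression for a known orthonormal $H$. They also derive the linear minimum mean square error (LMMSE) estimator, which needs all of $H$, and give examples in which (1.1) does well with $\widetilde H=I$, which needs none of it. They leave minimax optimality for future work.

Boharon and Dar [2] extend (1.1) to several sources and use scaled identity matrices in place of unknown relations. Hedges [3] optimizes the regularization of the source model. Shabanzadeh, Wu and Mondelli [4] show that a penalty centered at the source estimate attains minimax exponents in a regime where the tasks share their parameters. Zhang et al. [5] prove minimax bounds when the distance between the parameters is bounded. These works do not quantify how much must be known about $H$, and we know of no earlier bound on that quantity.

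In this paper we determine it exactly for orthonormal relations. Someone who knows $H$, but not the parameters or the data, writes a description of limited length. The learner may use it in any way. A quantized copy of $H$, a list of some of its columns, and the name of a structured family containing it are all special cases.

The main difficulty is that the learner's data also carry information about $H$. This resembles source coding with side information [6], where binning and nonlinear decoding beat plain quantization. A description can be worthless to the LMMSE estimator and still be valuable. For example, "$H=\pm I$" gives conditional mean zero, yet the data reveal the sign. A lower bound has to cover every effect of this kind.

### 1.1. Summary of the Principal Results

1. **The exact tradeoff.** Theorem 3.1 expresses the minimax test error as an explicit optimization over three scalars. Any gain over ridge regression requires a description of order $d^2$.

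2. **Nonlinear estimation is worth little information.** By Theorem 4.1, the Bayes estimator is nearly matched by a linear estimator calibrated on a few extra unlabeled observations. Their number depends neither on the dimension nor on the prior of the relation.

3. **Ignoring part of the relation.** Describing all of $H$ with equal accuracy is optimal under an explicit condition (Theorem 5.1). The condition is sharp for short descriptions, and without it the loss can be unbounded (Theorem 5.2).

4. **Negative transfer.** With fewer than $(1/8-\varepsilon)d^2$ nats, (1.1) with an orthonormal $\widetilde H$ is worse than ridge regression in the worst case, however good the source is (Corollary 5.3).

Several tools come from elsewhere. Harremoës [7] expresses rate–distortion functions on compact groups through partition functions. The partition function needed here was computed by Brézin and Gross [8] for the unitary group, and Zuber [9] treats the orthogonal analogue. Its scalar case contains the Gross–Witten–Wadia transition [10]. We include a proof of the uniform version that we use. The proof of Theorem 4.1 draws on the pinning argument [11], the rotation argument for Gaussian optimality [12], and the Hermite analysis of linearity tests [13].

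### 1.2. Paper Organization

Section 2 defines the problem and Section 3 states its solution. Section 4 gives the reduction to linear estimators, and Section 5 examines the optimal descriptions. Section 6 concludes. The proofs are in Appendices A–D.

## 2. Problem Settings: A Task Relation Known Through a Finite Description

### 2.1. Source and Target Tasks: Data Model

We use the model of [1, Section 4]:

$$
y=X\beta+\epsilon,\qquad \theta=H\beta+\eta,\qquad \hat\theta=Z^+(Z\theta+\xi),\qquad H\in O(d).
$$

The matrices $X\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{\tilde n\times d}$ have i.i.d. standard Gaussian entries. The vectors $\beta,\epsilon,\eta,\xi$ are centered Gaussian with covariances $\frac bdI$, $\sigma^2I$, $\frac{\sigma_\eta^2}{d}I$, $\sigma_\xi^2I$, where $b,\sigma>0$. All six objects are independent. The test error of $\hat\beta$ is $\sigma^2+\mathbb E\|\hat\beta-\beta\|^2$.

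**Assumption 1 (Asymptotic setting).** As $d\to\infty$, we have $d/n\to\gamma\in(0,\infty)$ and $d/\tilde n\to\gamma_{\rm src}\in(0,\infty)\setminus\{1\}$.

Define

$$
\rho=\min\{1,\gamma_{\rm src}^{-1}\},\qquad \nu=\sigma_\eta^2+\frac{\gamma_{\rm src}\sigma_\xi^2}{|1-\gamma_{\rm src}|},\qquad \kappa=\frac{\rho b}{b+\nu}\in(0,1].
$$

The law of $(H\beta,\hat\theta)$ does not depend on $H$ and is invariant under simultaneous rotations. Standard Wishart asymptotics give, in probability and in mean,

$$
\|H\beta\|^2\to b,\qquad \langle H\beta,\hat\theta\rangle\to\rho b,\qquad \|\hat\theta\|^2\to\rho(b+\nu). \tag{2.1}
$$

Thus $\kappa$ is the limiting squared cosine between $\hat\theta$ and $H\beta$, and it measures the quality of the source.

### 2.2. Task Relation: Descriptions and Minimax Error

A description is a measurable map $M:O(d)\to\{1,\dots,N\}$. Its length is $\log N$ nats. The minimax test error is

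$$
\mathcal E_d(N)=\inf_{M,\hat\beta}\ \sup_{H\in O(d)}\Big\{\sigma^2+\mathbb E\big\|\hat\beta(M(H),X,y,\hat\theta)-\beta\big\|^2\Big\},
$$

where $\hat\beta$ ranges over all measurable functions.

## 3. The Optimal Test Error for Every Description Length

A *profile* $(p,a)$ consists of a probability vector $(p_1,\dots,p_l)$ and levels $a_1,\dots,a_l\in[0,1)$. It stands for a description under which a fraction $p_i$ of the singular values of $\mathbb E[H\mid M]$ equal $a_i$.

The *error* $\mathsf E(p,a)$ of a profile is the unique positive solution of

$$
\mathsf E=\sigma^2+\sum_ip_i\frac{s_i\,\gamma\mathsf E}{s_i+\gamma\mathsf E},\qquad s_i=b(1-\kappa a_i^2). \tag{3.1}
$$

When all $s_i$ equal $s$, we denote the solution by $\mathcal E_{\rm ridge}(s)$. It is the limiting error of optimally tuned ridge regression at signal energy $s$.

To define the cost of a profile, take $x\in\mathbb R^l$ and put $u_i=\sqrt{x_i^2+c^2}$, where $c\ge0$ is the smallest number with $\sum_ip_i/u_i\le2$. Terms with $p_i=0$ are omitted. Let

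$$
\Lambda_p(x)=\sum_ip_iu_i-\frac14\sum_{i,j}p_ip_j\log(u_i+u_j)-\frac{c^2}2-\frac38 . \tag{3.2}
$$

The *cost* is $\mathsf R(p,a)=\sup_x\{\sum_ip_ia_ix_i-\Lambda_p(x)\}$. Appendix A shows that, as $x$ ranges over $[0,\infty)^l$, all profiles and their costs are given by

$$
a_i=\frac{x_i}{u_i}\Big(1-\frac12\sum_j\frac{p_j}{u_i+u_j}\Big),\qquad
\mathsf R=\frac14\sum_{i,j}p_ip_j\log(u_i+u_j)+\frac18-\frac{c^2}2 . \tag{3.3}
$$

**Theorem 3.1.** *Under Assumption 1, let $d^{-2}\log N_d\to R\in[0,\infty)$. Then*

$$
\lim_{d\to\infty}\mathcal E_d(N_d)=\mathcal E^\star(R):=\inf\big\{\mathsf E(p,a):\ l\le2,\ \mathsf R(p,a)\le R\big\}.
$$

*The lower bound also holds for the error averaged over a Haar-distributed $H$. In particular, $\mathcal E^\star(0)=\mathcal E_{\rm ridge}(b)$.*

The proof is in Appendix C. By (3.3), the infimum is over the three scalars $p_1,x_1,x_2$.

The matching method is simple. Split the coordinates into blocks of relative sizes $p_1,p_2$. Let $A_0$ be diagonal with value $a_i$ on block $i$, and let $S=b(I-\kappa A_0^2)$. The description names an orthonormal matrix $U$ from a codebook, and the learner computes

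$$
\hat\beta=\arg\min_t\ \|y-Xt\|^2+d\sigma^2(t-\bar\beta)^TS^{-1}(t-\bar\beta),\qquad \bar\beta=\frac b{b+\nu}A_0U^T\hat\theta . \tag{3.4}
$$

So neither binning nor nonlinear estimation improves the limit. The case $R=0$ shows that the success of $\widetilde H=I$ in [1] depends on the particular relations tested there. No family of $e^{o(d^2)}$ methods contains one that beats ridge regression by a fixed margin for each orthonormal relation.

## 4. Nonlinear Estimators: A Reduction to the Linear MMSE Solution

Let $\Omega$ be a hidden variable with an arbitrary distribution. Given $\Omega$, let $(w,o)$ be centered and jointly Gaussian, with $o\in\mathbb R^D$ and

$$
K^{-1}I\preceq\operatorname{Cov}(o\mid\Omega)\preceq KI,\qquad \operatorname{Cov}(w\mid\Omega)\preceq KI .
$$

Let $o_1,o_2,\dots$ be further copies of $o$, independent of each other and of $(w,o)$ given $\Omega$. Define

$$
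\operatorname{mmse}(w\mid o)=\mathbb E\|w-\mathbb E[w\mid o]\|^2,\qquad
\operatorname{lmmse}_k=\inf_L\mathbb E\|w-L(o_1,\dots,o_k)\,o\|^2,
$$

where $L$ ranges over matrix-valued functions.

**Theorem 4.1.** *There is a constant $C_K$, depending only on $K$, such that for every $k\ge2$,*

$$
\operatorname{lmmse}_k\le\operatorname{mmse}(w\mid o)+\frac{C_KD}{\sqrt{\log k}} .
$$

The proof is in Appendix B. In our application $\Omega=H$, and the $k$ copies reveal only $O(kd)$ nats about $H$. This is negligible against a description of order $d^2$. We may therefore pass to a linear estimator, whose error depends only on the singular values of a conditional mean of $H$.

## 5. Uniform versus Partial Descriptions of the Task Relation

### 5.1. Uniform Descriptions: A Closed Form

For a single level, (3.3) gives cost $a^2/2$ when $a\le\frac12$, and $\frac18-\frac14\log(2-2a)$ when $a\ge\frac12$. The best affordable level and its error are therefore

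$$
a_R=\begin{cases}\sqrt{2R},&R\le1/8,\\[2pt] 1-\frac12e^{1/2-4R},&R\ge1/8,\end{cases}
\qquad \mathcal E_{\rm unif}(R)=\mathcal E_{\rm ridge}\big(b(1-\kappa a_R^2)\big).
$$

**Theorem 5.1.** *If $(2\kappa-1)b\le\gamma\,\mathcal E_{\rm unif}(R)$, then $\mathcal E^\star(R)=\mathcal E_{\rm unif}(R)$. This holds for every $R$ if $(2\kappa-1)b\le\gamma\sigma^2$, and in particular if $\gamma_{\rm src}\ge2$.*

In this regime, a finite description multiplies the source quality $\kappa$ by $a_R^2$. One bit per entry of $H$ gives $a_R^2\approx0.90$. The estimator (3.4) becomes (1.1) with $\widetilde H=\frac{b+\nu}{ba_R}U$. Thus one scalar correction makes the intuitive method minimax optimal.

### 5.2. The Optimal Description Can Ignore Part of the Task Relation

**Theorem 5.2.**

*(a) Let $q_0=\kappa b/(b+\gamma\mathcal E_{\rm ridge}(b))$. Then*

$$
\lim_{R\to0}\frac{\mathcal E_{\rm ridge}(b)-\mathcal E^\star(R)}{\mathcal E_{\rm ridge}(b)-\mathcal E_{\rm unif}(R)}
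=\Upsilon:=\sup_{0<z<1}\frac{z}{(1-q_0z)\log\frac1{1-z}} .
$$

*Moreover, $\Upsilon>1$ exactly when $(2\kappa-1)b>\gamma\mathcal E_{\rm ridge}(b)$.*

*(b) Let $\kappa=1$ and $\gamma>1$. Then, as $R\to\infty$,*

$$
\lim_{\sigma\to0}\mathcal E^\star(R)=\exp\Big(-\frac{(4+o(1))R}{1-\gamma^{-2}}\Big),\qquad
\lim_{\sigma\to0}\mathcal E_{\rm unif}(R)=\exp\big(-(4+o(1))R\big).
$$

*In both parts, profiles with $a_2=0$ achieve the optimal asymptotics.*

Part (b) matches a dimension count. Noiseless target data can determine $n$ coordinates of $\beta$ unaided. Only the other $d-n$ columns of $H$ need to be described, and they have about $(d^2-n^2)/2$ degrees of freedom.

### 5.3. The Intuitive Method versus Ridge Regression

**Corollary 5.3.** *Let $R>0$. Restrict the learner to (1.1), with $\widetilde H\in O(d)$ and $\alpha>0$ determined by the description. The minimax test error then converges to*

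$$
\mathcal E_{\rm ridge}\big(b+\rho[\nu-(2a_R-1)b]\big).
$$

*This is below $\mathcal E_{\rm ridge}(b)$ if and only if $\nu<(2a_R-1)b$.*

As $R\to\infty$ we recover the limiting condition $\nu<b$ of [1]. For $R<1/8$ the transfer is negative for every source, although $\mathcal E^\star(R)<\mathcal E_{\rm ridge}(b)$ for all $R>0$. The results of this section are proved in Appendix D.

## 6. Conclusions

We have determined how the best possible test error depends on the amount of information available about an orthonormal task relation. Useful descriptions have quadratic length, linear estimators use them optimally, and two levels of accuracy suffice.

Theorem 3.1 assumes isotropic features, and its codebooks come from a probabilistic argument. Efficient constructions and non-orthonormal relations remain open. We also do not know whether two distinct nonzero levels are ever needed.

## Appendix A. Details for Section 3

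### A.1. Properties of $\Lambda$

Given $(p,x)$, define

$$
m=\sum_i\frac{p_i}{u_i},\qquad \pi=\sum_i\frac{p_i}{2u_i}\delta_{u_i}+\Big(1-\frac m2\Big)\delta_0,\qquad g(u)=\int\frac{d\pi(v)}{u+v}.
$$

We have $c\le\frac12$, and either $m=2$ or $c=0$. Hence $\pi$ is a probability measure on $[c,\infty)$ with mean $\frac12$. Jensen's inequality and the support condition give

$$
\frac1{u+1/2}\le g(u)\le\frac1{u+c},\qquad -g'(u)\ge g(u)^2. \tag{A.1}
$$

**Lemma A.1.** *The function $\Lambda_p(x)$ is jointly continuous, convex in $p$, even in each $x_i$, and zero at $x=0$. Where all $p_i>0$ it is $C^2$, and its first two derivatives can be computed with $c$ held fixed. For $x\ge0$ we have $\partial_{x_i}\Lambda_p=p_ia_i$, with $a_i$ as in (3.3), and*

$$
a_i=x_ig(u_i),\qquad \frac{x_i}{1+x_i}\le a_i<1. \tag{A.2}
$$

*Proof.* The number $c$ is continuous in $(p,x)$ because $m$ is strictly decreasing in $c$. Since $u_i\ge p_i/2$, the logarithmic terms remain continuous as $p_i\to0$. Evenness is clear, and $x=0$ gives $c=\frac12$ and $\Lambda_p=0$.

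Let $F(p,x,\varsigma)$ be the expression (3.2) with a free variable $\varsigma>-\min_ix_i^2$ in place of $c^2$. Direct differentiation gives

$$
\partial_\varsigma F=\frac m2-\frac{m^2}8-\frac12=-\frac{(m-2)^2}8 .
$$

The equation $m=2$ has a unique smooth solution $\varsigma_0(p,x)$, and $c^2=\max\{\varsigma_0,0\}$. Since $\partial_\varsigma F$ vanishes to second order at $\varsigma_0$, the first two derivatives of $F(p,x,\varsigma_0(p,x))$ equal those taken with $\varsigma$ fixed. The two branches therefore join in a $C^2$ manner.

The second derivative in a direction $\dot p$ with $\sum_i\dot p_i=0$ is

$$
-\frac12\sum_{i,j}\dot p_i\dot p_j\log(u_i+u_j)=\frac12\int_0^\infty\Big(\sum_i\dot p_ie^{-tu_i}\Big)^2\frac{dt}t\ge0 .
$$

Finally, differentiate in $x_i$ and use $ug(u)=1-\frac12\sum_jp_j/(u+u_j)$. The lower bound in (A.2) follows from (A.1) and $u_i\le x_i+\frac12$. ∎

### A.2. The Brézin–Gross Formula

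For a $d\times d$ matrix $B$ with singular values $x_1,\dots,x_d$, and Haar-distributed $H$, put

$$
\ell(B)=d^{-2}\log\mathbb Ee^{d\langle B,H\rangle},\qquad f(B)=\Lambda_{(1/d,\dots,1/d)}(x).
$$

**Proposition A.2.** *For every fixed $L$, $\sup_{\|B\|_{\rm op}\le L}|f(B)-\ell(B)|\to0$.*

*Proof.* **Step 1: an approximate differential equation.** With $V=(B^TB+\varsigma I)^{1/2}$, the sums defining $F$ and $m$ are multiples of $\operatorname{Tr}V$, $\log\det(V\otimes I+I\otimes V)$ and $\operatorname{Tr}V^{-1}$. The argument of Lemma A.1 thus shows that $f$ is $C^2$ in $B$. At distinct positive singular values, the radial formula for the Laplacian gives

$$
d\|\nabla f\|_F^2+\frac{\Delta f}d=\frac1d\sum_ia_i^2+\frac1{d^2}\sum_{i\ne j}\frac{x_ia_i-x_ja_j}{x_i^2-x_j^2}+\frac1{d^2}\sum_i\partial_{x_i}a_i . \tag{A.3}
$$

Since $x_ia_i=(u_i^2-c^2)g(u_i)$, the quotient equals $\chi(u_i,u_j)$, where

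$$
\chi(u,v)=\frac1{u+v}\int\Big(1-\frac{s^2-c^2}{(u+s)(v+s)}\Big)d\pi(s)\in\Big[0,\frac1{u+v}\Big].
$$

Now $d^{-1}\sum_ia_i^2+d^{-2}\sum_{i,j}\chi(u_i,u_j)$ is the $\pi^{\otimes3}$-integral of

$$
\frac{2u(u^2-c^2)}{(u+v)(u+s)}+\frac{4uv}{u+v}\Big(1-\frac{s^2-c^2}{(u+s)(v+s)}\Big),
$$

extended by continuity to zero arguments when $c=0$. Clearing denominators shows that the average of this expression over permutations of $(u,v,s)$ is $\frac23(u+v+s)$. The integral therefore equals $1$.

The terms with $i=j$ contribute at most $m/(2d)\le1/d$. Differentiating (3.3) with $c$ fixed gives

$$
0\le\partial_{x_i}a_i\le\frac{c^2}{u_i^3}+\frac{x_i^2}{u_i^2}\cdot\frac1d\sum_j\frac1{4u_iu_j}\le\frac1{u_i}.
$$

So (A.3) is within $2/d$ of $1$, and by continuity this holds for every $B$. Equivalently, $\phi=e^{d^2f}$ satisfies

$$
|\Delta\phi-d^3\phi|\le2d^2\phi. \tag{A.4}
$$

**Step 2: a gradient bound.** For $B=\operatorname{diag}(x)$ with $x\ge0$, the number $d\,\partial_{x_1}\ell$ is the mean of $t=H_{11}$ under the tilt $e^{d\langle B,H\rangle}$. Under Haar measure and given $t$, the complementary block of $H$ has the law of $Q_1\operatorname{diag}(t,1,\dots,1)Q_2$, with independent Haar factors. Hence $\mathbb E[e^{d\sum_{j>1}x_jH_{jj}}\mid t]$ is even and convex, so it is nondecreasing in $|t|$.

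The tilted mean of $t$ equals that of the increasing function $|t|\tanh(dx_1|t|)$ of $|t|$. By Chebyshev's association inequality, it is at least its value $\mu$ at $x_2=\dots=x_d=0$. There $t$ has density proportional to $(1-t^2)^{(d-3)/2}e^{dx_1t}$, and integration by parts gives $\mathbb E(1-t^2)\le\mu/x_1$. Concavity of $\tanh$ yields

$$
\mu\ge\tanh(dx_1)\,\mathbb Et^2\ge\tanh(dx_1)(1-\mu/x_1).
$$

Since $\coth z\le1+1/z$, we get $\mu\ge x_1/(2+x_1)$. Together with (A.2), this shows that $h=f-\ell$ satisfies $|\partial_{x_i}h|\le2/(d(2+x_i))$.

Let $T\ge1$ and $H\in O(d)$, and let $B'$ have singular values $x_i'$. Integrating the gradient bound, and then using concavity of the logarithm and Mirsky's inequality, gives

$$
|h(B')-h(TI)|\le\frac2d\sum_i\Big|\log\frac{2+x_i'}{2+T}\Big|\le\frac{2\log(2+T)}{T\sqrt d}\|B'-TH\|_F. \tag{A.5}
$$

**Step 3: comparison.** Let $G$ have i.i.d. standard Gaussian entries. The function $f$ is Lipschitz, so the heat equation applies to $\phi$, and (A.4) gives

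$$
\big|\log\mathbb E\phi(B+\sqrt{T/d}\,G)-d^2f(B)-Td^2/2\big|\le Td .
$$

Write $\phi(B')=e^{d^2h(B')}\mathbb E_He^{d\langle B',H\rangle}$ and shift $G$ by $\sqrt{Td}\,H$. The inequality becomes

$$
\Big|h(B)-d^{-2}\log\widetilde{\mathbb E}\exp\big(d^2h(B+TH+\sqrt{T/d}\,G)\big)\Big|\le T/d,
$$

where $H$ has the tilted law and $G$ is independent of it.

By (A.5), the value of $h$ inside the expectation is within $\varepsilon_T(L+\|G\|_F/d)$ of $h(TI)$, where $\varepsilon_T=2\log(2+T)/\sqrt T$. Jensen's inequality and Gaussian concentration give $|\log\mathbb Ee^{\pm\varepsilon d\|G\|_F}|\le(\varepsilon+\varepsilon^2/2)d^2$. Taking $T=\sqrt d$ shows that $h(B)-h(TI)\to0$ uniformly. Since $h(0)=0$, the claim follows. ∎

Being a limit of log-moment generating functions, $\Lambda_p$ is convex in $x$. By (A.2), it is nonnegative and the supremum defining $\mathsf R(p,a)$ is attained. Its maximizers are the solutions of the first equation in (3.3). At such a point,

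$$
\sum_ip_ix_ia_i=\sum_ip_iu_i-\tfrac14-c^2\big(m-\tfrac{m^2}4\big)=\sum_ip_iu_i-\tfrac14-c^2,
$$

which proves the second equation. Nonnegativity of $\Lambda_p$ also gives

$$
\mathsf R(p,\vartheta a)\le\vartheta\,\mathsf R(p,a)\qquad(0\le\vartheta\le1). \tag{A.6}
$$

### A.3. Two Levels Suffice

Equation (3.1) can be written as

$$
1=\frac{\sigma^2}{\mathsf E}+\sum_ip_i\frac{\gamma s_i}{s_i+\gamma\mathsf E}. \tag{A.7}
$$

The root lies in $[\sigma^2,\sigma^2+b]$, where the right side has slope at most $-\sigma^2/(\sigma^2+b)^2$. So perturbing the equation by $O(\delta)$ moves the root by $O(\delta)$, uniformly over profiles. We call this property *stability*.

With $\tau=\gamma\mathsf E$ and $s=b(1-\kappa a^2)$, we also have

$$
\frac{s\tau}{s+\tau}=\frac{b\tau}{b+\tau}-\frac{q\tau^2}{b+\tau}\psi_q(a),\qquad q=\frac{\kappa b}{b+\tau}<1,\qquad\psi_q(a)=\frac{a^2}{1-qa^2}. \tag{A.8}
$$

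The function $\psi_q$ is increasing and convex on $[0,1]$.

**Lemma A.3.** *Let $R>0$. Every profile with $\mathsf R(p,a)\le R$, with any number of levels, satisfies $\mathsf E(p,a)\ge\mathcal E^\star(R)$.*

*Proof.* Take $q$ corresponding to $\mathsf E(p,a)$. Let $V$ be the supremum of $\sum_ip_i'\psi_q(a_i')$ over profiles with at most two levels and cost at most $R$. By (A.8) and stability, it suffices to show that $\sum_ip_i\psi_q(a_i)\le V$.

Let $t\mapsto e_i+z_it$ be the tangent to $\psi_q$ at $a_i$. For a probability vector $r$ and $\lambda>0$, set

$$
\mathcal L(r,\lambda)=\sum_ir_ie_i+\lambda\big(R+\Lambda_r(z/\lambda)\big).
$$

This function is continuous, convex in $r$, and convex in $\lambda$. Since $\mathsf R(r,0)=0<R$, Lagrange duality gives

$$
\inf_{\lambda>0}\mathcal L(r,\lambda)=\sup\Big\{\sum_ir_i(e_i+z_ia_i'):\ \mathsf R(r,a')\le R\Big\}.
$$

At $r=p$ this is at least $\sum_ip_i\psi_q(a_i)$. It is at most $V$ when $r$ has at most two nonzero entries.

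Fix $v>V$, and call $r$ *good* if $\mathcal L(r,\lambda)<v$ for some $\lambda$. All edges of the simplex are good. Suppose that the boundary of a face of dimension at least two is good. A partition of unity and convexity in $\lambda$ give a continuous function $\lambda(r)$ on this boundary with $\mathcal L(r,\lambda(r))<v$.

Take an interior point $r_0$ of the face and rotate a chord through $r_0$ by half a turn. The difference between the values of $\lambda$ at its endpoints changes sign, so some chord has equal values at both ends. Convexity in $r$ shows that $r_0$ is good. By induction on the dimension, $p$ is good. Let $v\downarrow V$. ∎

## Appendix B. Proof of Theorem 4.1

Here $C$ denotes constants that depend only on $K$. Write $\Sigma=\operatorname{Cov}(o\mid\Omega)$ and $\mathbb E[w\mid o,\Omega]=To$. Then $\|T\|_{\rm op}\le K$ and $\mathbb E\|To\|^2\le KD$. Replacing $w$ by $To$ lowers both errors by the same amount, so assume $w=To$.

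**Step 1: the Bayes estimator becomes almost additive.** Let $\mathcal F_j=\sigma(o_1,\dots,o_j)$ and $m_j=\operatorname{mmse}(w\mid o,\mathcal F_j)$. These numbers decrease from $m_0\le KD$, so some $j<k$ has $m_j-m_{j+1}\le KD/k$. Put

$$
o'=o_{j+1},\qquad \varphi(o)=\mathbb E[w\mid o,\mathcal F_j],\qquad \bar T=\mathbb E[T\mid\mathcal F_j,o,o'].
$$

By orthogonality, $\mathbb E\|\varphi(o)-\bar To\|^2=m_j-m_{j+1}$.

The same identity holds with $o$ replaced by $o'$ or by $o^+=(o+o')/\sqrt2$, and with the same $\bar T$. Indeed, an orthogonal transformation of the pair $(o,o')$ preserves both its law given $(\Omega,\mathcal F_j)$ and the $\sigma$-field it generates. Therefore

$$
\mathbb E\Big\|\varphi(o^+)-\frac{\varphi(o)+\varphi(o')}{\sqrt2}\Big\|^2\le CD/k. \tag{B.1}
$$

**Step 2: it is almost linear for each $\Omega$.** Given $(\Omega,\mathcal F_j)$, expand $\varphi$ in Hermite polynomials under $\mathcal N(0,\Sigma)$. Let $L=L(\Omega,\mathcal F_j)$ be the matrix of its degree-one part. Conditioning the expression in (B.1) further on $o^+$ multiplies the degree-$r$ part of $\varphi$ by $1-2^{(1-r)/2}$. This factor is bounded away from zero for $r\ne1$. Hence

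$$
\mathbb E\|\varphi(o)-Lo\|^2\le CD/k,\qquad \mathbb E\|L\|_F^2\le K\,\mathbb E\|\varphi(o)\|^2\le CD. \tag{B.2}
$$

**Step 3: one more observation nearly determines $L$.** Draw $\Omega'$ from the law of $\Omega$ given $\mathcal F_{j+1}$, conditionally independently of everything else. Put $L'=L(\Omega',\mathcal F_j)$ and $W=L-L'$. Both $Lo'$ and $L'o'$ approximate $\varphi(o')$ as in (B.2), so $\mathbb E\|Wo'\|^2\le CD/k$.

On the other hand,

$$
I(o';\Omega'\mid\Omega,\mathcal F_j)\le I(o',\Omega;\Omega'\mid\mathcal F_j)=I(o';\Omega'\mid\mathcal F_j)=I(o';\Omega\mid\mathcal F_j)\le D\log K .
$$

So the differential entropy of $o'$ given $(\Omega,\Omega',\mathcal F_j)$ is at least $-CD$. Comparison with the centered Gaussian density of precision $I+kW^TW$ bounds the same entropy above by

$$
\tfrac D2\log2\pi-\tfrac12\mathbb E\log\det(I+kW^TW)+\tfrac12\mathbb E\big(\|o'\|^2+k\|Wo'\|^2\big).
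$$

It follows that $\mathbb E\log\det(I+kW^TW)\le CD$. The expected number of singular values of $W$ above $k^{-1/4}$ is thus at most $CD/\log k$. By Cauchy–Schwarz and (B.2), the nuclear norm satisfies

$$
\mathbb E\|W\|_*\le Dk^{-1/4}+\Big(\frac{CD}{\log k}\,\mathbb E\|W\|_F^2\Big)^{1/2}\le\frac{CD}{\sqrt{\log k}} .
$$

**Step 4: conclusion.** The matrix attaining $\operatorname{lmmse}_{j+1}$ is $T^*=\mathbb E[T\Sigma\mid\mathcal F_{j+1}]\,\mathbb E[\Sigma\mid\mathcal F_{j+1}]^{-1}$. The matrix $\Gamma=(T-T^*)\Sigma$ satisfies $\|\Gamma\|_{\rm op}\le C$ and $\mathbb E[\Gamma\mid\mathcal F_{j+1},\Omega']=0$. Expanding the square gives

$$
\mathbb E\|w-Lo\|^2\ge\operatorname{lmmse}_{j+1}-2\mathbb E\langle\Gamma,L-T^*\rangle=\operatorname{lmmse}_{j+1}-2\mathbb E\langle\Gamma,W\rangle\ge\operatorname{lmmse}_k-\frac{CD}{\sqrt{\log k}} .
$$

By (B.2), the left side is at most $(\sqrt{m_j}+\sqrt{CD/k})^2\le m_0+CD/\sqrt k$. ∎

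## Appendix C. Proof of Theorem 3.1

We use two published results.

* **The Marchenko–Pastur theorem with an additive matrix** [14]. Let $S$ be symmetric, with eigenvalues $s_i$ in a fixed compact subset of $(0,\infty)$. Let $\mathsf E$ solve the equation in (3.1) for these $s_i$ and $p_i=1/d$. Then
$$
\sigma^2+\mathbb E\operatorname{Tr}\big(dS^{-1}+X^TX/\sigma^2\big)^{-1}=\mathsf E+o(1). \tag{C.1}
$$
This is the Stieltjes transform equation for $\gamma\sigma^2S^{-1}+X^TX/n$, evaluated at zero. Uniformity in $S$ follows by passing to subsequences with convergent spectral distributions.

* **The I-MMSE identity** [15]. If $v$ has finite second moment and $G$ is an independent standard Gaussian vector, then $\frac d{ds}I(v;\sqrt s\,v+G)=\frac12\operatorname{mmse}(v\mid\sqrt s\,v+G)$.

### C.1. The Lower Bound for $R>0$

Let $H$ be Haar-distributed, and fix any description and estimator. We may assume $\mathbb E\|\hat\beta-\beta\|^2\le b$. Fix $\delta\in(0,\frac12)$. Constants in $O(\cdot)$ do not depend on $\delta$, and $d$ is taken large for fixed $\delta$.

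**Step 1: a Gaussian surrogate for the source.** Let $\kappa_0=\min\{\kappa,1-\delta^3\}$. Independently of each other and of $(H,X)$, draw

$$
\beta_0,\zeta\sim\mathcal N(0,\tfrac bdI),\qquad \epsilon_0\sim\mathcal N(0,(1-\delta)\sigma^2I),\qquad\epsilon_1\sim\mathcal N(0,\delta\sigma^2I).
$$

Put $\theta_0=\sqrt{\kappa_0}H\beta_0+\sqrt{1-\kappa_0}\,\zeta$ and $y_0=X\beta_0+\epsilon_0$. The Gram–Schmidt frame $(e_1,e_2)$ of $(\theta_0,H\beta_0)$ is uniform and independent of $H$.

Independently draw three scalars $(t_0,t_1,t_2)$ with the following joint law from the original model: $t_0=\|\hat\theta\|$, $t_1$ is the component of $H\beta$ along $\hat\theta$, and $t_2$ is the norm of its orthogonal component. Define

$$
\hat\theta=t_0e_1,\qquad\beta=H^T(t_1e_1+t_2e_2),\qquad J=X(\beta-\beta_0)+\epsilon_1,\qquad y=y_0+J .
$$

By rotation invariance, $(H,\beta,\hat\theta,X,y)$ has exactly its original law. By (2.1), $(t_1,t_2)\to\sqrt b(\sqrt\kappa,\sqrt{1-\kappa})$ in $L^2$. The coordinates of $H\beta_0$ have the same limit with $\kappa_0$ in place of $\kappa$. Thus $\mathbb E\|\beta-\beta_0\|^2=O(\delta^3)$.

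The estimator is a function of $J$ and $\mathcal O=(M,X,y_0,\theta_0,t_0)$. The Gaussian maximum entropy bound gives

$$
I(\beta_0;J\mid\mathcal O)\le\frac n2\log\Big(1+\frac{\mathbb E\|\beta-\beta_0\|^2}{\delta\sigma^2}\Big)=O(\delta^2d).
$$

Let $r=\sqrt{\delta d}\,\beta_0+G$, with fresh standard Gaussian noise $G$. The I-MMSE identity and the chain rule give

$$
\frac{\delta d}2\operatorname{mmse}(\beta_0\mid\mathcal O,r)\le I(\beta_0;r\mid\mathcal O)\le I(\beta_0;J\mid\mathcal O)+\frac{\delta d}2\operatorname{mmse}(\beta_0\mid\mathcal O,J).
$$

Since $t_0$ is independent of the surrogate, we conclude that

$$
\mathbb E\|\hat\beta-\beta\|^2\ge\operatorname{mmse}(\beta_0\mid M,X,\theta_0,y_0,r)-O(\delta). \tag{C.2}
$$

**Step 2: passing to a linear estimator.** Condition on $(M,X)$. Apply Theorem 4.1 with

$$
\Omega=H,\qquad w=\sqrt d\,\beta_0,\qquad o=(\sqrt d\,\theta_0,y_0,r),\qquad k=\lceil\sqrt d\,\rceil .
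$$

On the event $\|X\|_{\rm op}\le2(\sqrt n+\sqrt d)$, its hypotheses hold with $K$ independent of $d$, because each block of $o$ contains independent isotropic noise. The complementary event has vanishing probability and contributes $o(1)$.

Reveal the $k$ underlying copies $\mathcal P$ of $(\beta_0,\theta_0)$. This can only lower the error of the best linear estimator, and the copies of $o$ then carry no further information about $H$. Put $A=\mathbb E[H\mid M,\mathcal P]$, which is independent of $X$, and let $a_i\in[0,1]$ be its singular values.

Given $(M,\mathcal P)$, both $\beta_0$ and $\theta_0$ have covariance $\frac bdI$, and $\theta_0\beta_0^T$ has mean $\sqrt{\kappa_0}\frac bdA$. The LMMSE error is therefore

$$
\operatorname{Tr}\Big(\frac db(I-\kappa_0A^TA)^{-1}+\delta dI+\frac{X^TX}{(1-\delta)\sigma^2}\Big)^{-1}.
$$

With $p=(1/d,\dots,1/d)$, equations (C.1) and (C.2) and stability give

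$$
\sigma^2+\mathbb E\|\hat\beta-\beta\|^2\ge\mathbb E\,\mathsf E\big(p,(1-\delta)a\big)-O(\delta)-o(1). \tag{C.3}
$$

**Step 3: the profile is affordable.** The law of $H$ given $M$ is Haar measure conditioned on a cell. Hence

$$
{\rm KL}(P_{H\mid M,\mathcal P}\,\|\,{\rm Haar})=\log\frac1{P(M)}+{\rm KL}(P_{H\mid M,\mathcal P}\,\|\,P_{H\mid M}).
$$

The first term exceeds $\log N_d+d$ with probability at most $e^{-d}$. The second has mean $I(H;\mathcal P\mid M)\le\frac{kd}2\log\frac1{1-\kappa_0}=o(d^2)$. So the left side is at most $(R+o(1))d^2$ with probability tending to one.

On that event, apply the variational formula for relative entropy to $d\langle B,H\rangle$, where $B$ has the singular vectors of $A$. Proposition A.2 gives, uniformly over $x\in[0,1/\delta]^d$,

$$
\sum_ip_ia_ix_i-\Lambda_p(x)\le R+o(1).
$$

By (A.2), the maximizer defining $\mathsf R(p,(1-\delta)a)$ lies in this cube. Since $\Lambda_p\ge0$,

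$$
\mathsf R(p,(1-\delta)a)\le(1-\delta)(R+o(1))\le R .
$$

By Lemma A.3, the right side of (C.3) is at least $\mathcal E^\star(R)-O(\delta)-o(1)$. Let $d\to\infty$ and then $\delta\to0$.

### C.2. The Upper Bound for $R>0$

By (A.6) and stability, it suffices to attain $\mathsf E(p,a)$ for a profile with at most two levels and $\mathsf R(p,a)<R$. Let $x$ correspond to it in (3.3). Partition the coordinates into blocks $I_i$ with $|I_i|/d\to p_i$, and put

$$
Y_i(Q)=\frac1d\sum_{j\in I_i}Q_{jj},\qquad \mathcal T_\delta=\{Q\in O(d):|Y_i(Q)-p_ia_i|\le\delta\text{ for all }i\}.
$$

**The codebook.** Tilt Haar measure by $e^{d^2\langle x,Y\rangle}$. By Proposition A.2, the normalized log-moment generating function of $Y$ tends to $\Lambda_p(x+\cdot)-\Lambda_p(x)$. Its gradient at zero is $(p_ia_i)_i$, so Chernoff's bound shows that $\mathcal T_\delta$ has tilted probability tending to one. Undoing the tilt gives

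$$
{\rm Haar}(\mathcal T_\delta)\ge\exp\big(-d^2(\mathsf R(p,a)+\delta\|x\|_1+o(1))\big).
$$

Draw $N_d$ independent Haar matrices. For small $\delta$ and fixed $H$, the probability that none of them satisfies $U^TH\in\mathcal T_\delta$ is at most $\exp(-e^{c'd^2})$, for some $c'>0$. The group $O(d)$ has an operator-norm $\delta$-net of size at most $(3/\delta)^{d^2}$. A union bound gives a codebook in which every $H$ has a codeword $U$ with $Q=U^TH\in\mathcal T_{2\delta}$.

**The error.** Let $P=(dS^{-1}+X^TX/\sigma^2)^{-1}$. The estimator (3.4) satisfies

$$
\hat\beta-\beta=P\big(X^T\epsilon/\sigma^2+dS^{-1}(\bar\beta-\beta)\big).
$$

Its mean squared error is $\sigma^{-2}\mathbb E\operatorname{Tr}(PX^TXP)+\operatorname{Tr}(WC_0)$, where $W=d^2\mathbb E[S^{-1}P^2S^{-1}]$ and $C_0=\mathbb E(\bar\beta-\beta)(\bar\beta-\beta)^T$. By (2.1) and rotation invariance,

$$
d\,C_0=b\big(I+\kappa A_0^2-\kappa A_0Q-\kappa Q^TA_0\big)+o(1)
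$$

in operator norm, uniformly in $H$. So the block traces of $C_0$ are within $O(\delta)+o(1)$ of those of $S/d$.

The matrix $W$ is bounded. It commutes with all blockwise orthogonal transformations, so it is block diagonal and scalar on each block. Replacing $C_0$ by $S/d$ therefore changes the error by $O(\delta)+o(1)$, and turns it into $\mathbb E\operatorname{Tr}P$. Equation (C.1) completes the upper bound.

### C.3. The Case $R=0$

Ridge regression gives the upper bound $\mathcal E_{\rm ridge}(b)$. By monotonicity in $N$, the lower limit is at least $\mathcal E^\star(R')$ for every $R'>0$. Lemma D.1 below, with $q=0$, shows that profiles of cost at most $R'$ have $\sum_ip_ia_i^2\le a_{R'}^2$. By stability, $\mathcal E^\star(R')\to\mathcal E_{\rm ridge}(b)=\mathcal E^\star(0)$ as $R'\to0$. ∎

## Appendix D. Proofs for Section 5

### D.1. Proof of Theorem 5.1

**Lemma D.1.** *If $0\le q\le\frac12$ and $\mathsf R(p,a)\le R$, then $\sum_ip_i\psi_q(a_i)\le\psi_q(a_R)$.*

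*Proof.* Fix $\pi$ and $c$ as in Appendix A.1, and regard $x=\sqrt{u^2-c^2}$ and $a=xg(u)$ as functions of $u>c$. The function $a$ is nondecreasing, because $\frac{u-c}{u+v}\cdot\frac{u+c}{u+v}$ is nondecreasing for $v\ge c$.

Put $z=a^2$. By (A.1), the logarithmic derivative of $x/\psi_q'(a)=(1-qz)^2/(2g)$ is

$$
\frac{(1+3qz)|g'|/g-4qug^2}{1-qz}\ge\frac g{1-qz}\big(1-q(4ug-3z)\big).
$$

Again by (A.1), $0\le cg\le1-ug$, so $z=(ug)^2-(cg)^2\ge2ug-1$. Hence $4ug-3z\le2$ and the derivative is nonnegative. In any profile with positive levels, the ratios $x_i/\psi_q'(a_i)$ are therefore ordered in the same way as the $a_i$.

Define $\bar a$ by $\psi_q(\bar a)=\sum_ip_i\psi_q(a_i)$. We may assume $\bar a>0$. Interpolate by

$$
\psi_q(a_i(t))=(1-t)\psi_q(a_i)+t\psi_q(\bar a).
$$

The cost is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. Its derivative is almost everywhere

$$
\sum_ip_i\frac{x_i(t)}{\psi_q'(a_i(t))}\big(\psi_q(\bar a)-\psi_q(a_i)\big),
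$$

which is nonpositive by Chebyshev's sum inequality. So the single level $\bar a$ costs at most $R$, and $\bar a\le a_R$. ∎

The hypothesis of Theorem 5.1 says that $q\le\frac12$ in (A.8) at $\mathsf E=\mathcal E_{\rm unif}(R)$. By the lemma, the right side of (A.7) at this value is at least $1$ for every profile of cost at most $R$. The error of every such profile is thus at least $\mathcal E_{\rm unif}(R)$. The remaining claims follow from $\mathcal E_{\rm unif}\ge\sigma^2$ and $\kappa\le\rho$. ∎

### D.2. Proof of Theorem 5.2

**(a)** Write $\psi=\psi_{q_0}$. For $R\le1/8$, profiles of cost at most $R$ have $\sum_ip_ia_i^2\le2R$ by Lemma D.1. Linearizing (3.1) with the help of (A.8) gives, uniformly over these profiles as $R\to0$,

$$
\mathcal E_{\rm ridge}(b)-\mathsf E(p,a)=(C_1+o(1))\sum_ip_i\psi(a_i),
$$

with a constant $C_1>0$. For the uniform profile the sum is $(2+o(1))R$. We show that its supremum is $(2\Upsilon+o(1))R$.

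Let $r_0(a)=-\frac12\log(1-a^2)$, and let $\lambda_0$ be its convex conjugate. Then $\lambda_0'(x)=x/(\frac12+\sqrt{x^2+1/4})$ and $\lambda_0(x)\le x^2/2$. Jensen's inequality gives $c^2\ge\frac14-\sum_ip_ix_i^2$. So if $\sum_ip_ix_i^2\to0$, then $c\to\frac12$, and (A.1) gives $x_ig(u_i)=(1+o(1))\lambda_0'(x_i)$ uniformly. Integrating along the ray from $0$ to $x$,

$$
\Lambda_p(x)=(1+o(1))\sum_ip_i\lambda_0(x_i). \tag{D.1}
$$

For the upper bound, take $x_i=\psi'(a_i)/(2\Upsilon)$, so that $\sum_ip_ix_i^2=O(R)$. Since $\psi\le2\Upsilon r_0$ and $\psi$ is convex, we have $\lambda_0(x_i)\le x_ia_i-\psi(a_i)/(2\Upsilon)$. By (D.1),

$$
R\ge\sum_ip_ia_ix_i-\Lambda_p(x)\ge\frac1{2\Upsilon}\sum_ip_i\psi(a_i)-o(R).
$$

For the lower bound, fix $a\in(0,1)$ and take $x=(r_0'(a),0)$ with $p_1\to0$. Then $a_1\to a$, $a_2=0$, and the cost is $p_1(r_0(a)+o(1))$. This achieves $(\psi(a)/r_0(a)-o(1))R$. The supremum of $\psi(a)/r_0(a)$ is $2\Upsilon$.

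The ratio defining $\Upsilon$ equals $1+(q_0-\frac12)z+O(z^2)$, so $\Upsilon>1$ for $q_0>\frac12$. For $q_0\le\frac12$, the inequality $(1-\frac z2)\log\frac1{1-z}\ge z$ gives $\Upsilon=1$.

**(b)** Suppose $x_i=t\ge1$ on levels of total weight $1-\omega$, and $x_i=0$ on the rest. Then $\omega/2\le c\le\frac12$, and (3.2) gives, uniformly in $\omega$ and $t$,

$$
\Lambda_p(x)=(1-\omega)t-\tfrac14(1-\omega^2)\log t+O(1). \tag{D.2}
$$

Fix $\omega<1/\gamma$ and take the profile corresponding to this $x$. Its cost is at most $\frac14(1-\omega^2)\log t+O(1)$, and $s_1\le2b/t$ by (A.2). At $\mathsf E=C/t$, the sum in (A.7) is at most $2b/C+\gamma\omega$, which is below $1$ for a large constant $C$. Hence $\lim_{\sigma\to0}\mathsf E\le C/t$. Letting $\omega\uparrow1/\gamma$ gives the upper bound on the error.

Conversely, take any profile with error $\mathsf E\le1$, and fix a large $L$. By (A.7), the levels with $s_i>L\mathsf E$ have total weight $\omega\le1/\gamma+1/L$. The other levels satisfy $1-a_i\le L\mathsf E/b$. Put $x_i=t=1/\mathsf E$ on those levels and $x_i=0$ elsewhere. Then (D.2) gives

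$$
\mathsf R(p,a)\ge\tfrac14\big(1-(1/\gamma+1/L)^2\big)\log(1/\mathsf E)-L/b-O(1).
$$

Letting $\sigma\to0$, $R\to\infty$ and $L\to\infty$, in this order, gives the matching bound. Finally, (A.7) shows that $\lim_{\sigma\to0}\mathcal E_{\rm unif}(R)=(1-1/\gamma)b(1-a_R^2)$, which is of order $e^{-4R}$. ∎

### D.3. Proof of Corollary 5.3

For orthonormal $\widetilde H$,

$$
\hat\beta_{\rm TL}-\beta=(X^TX+n\alpha I)^{-1}\big(X^T\epsilon+n\alpha(\widetilde H^T\hat\theta-\beta)\big).
$$

By isotropy of $X$, the test error is that of ridge regression with parameter $\alpha$ and signal energy

$$
\mathbb E\|\widetilde H^T\hat\theta-\beta\|^2=b+\rho(b+\nu)-2\rho b\,\tfrac1d\operatorname{Tr}(\widetilde H^TH)+o(1).
$$

This error is increasing in the signal energy.

The one-level codebooks of Appendix C.2 give every $H$ a codeword with $\frac1d\operatorname{Tr}(\widetilde H^TH)\ge a_R-o(1)$. Conversely, fix $a\in(a_R,1)$. Proposition A.2 and Chernoff's bound show that, for a given codeword, the event $\frac1d\operatorname{Tr}(\widetilde H^TH)\ge a$ has Haar measure at most $e^{-d^2(\mathsf R(1,a)-o(1))}$. Since $\mathsf R(1,a)>R$, some $H$ avoids this event for all codewords. Optimizing $\alpha$ gives the stated limit. ∎
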